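# The Price of Cross-Entropy: Exact Approximation Ratios for Probabilistic Graph Cuts

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic graph cuts are analysed through the expected cut but trained through an upper bound on it, the cross-entropy between neighbouring assignments. We determine what this substitution costs at the global optimum. For two clusters and a broad class of edge losses, the worst-case approximation ratio on graphs of maximum degree $\Delta$ tends to exactly $\sigma_\Delta/\sigma_2$ as the optimal cut shrinks. Here $\sigma_\Delta$ is the least energy of an interface on the $\Delta$-regular tree. For cross-entropy, $\sigma_\Delta=\ln\Delta+\ln\ln\Delta+O(1)$, and no fixed replacement for the logarithm that is convex in the logit avoids a factor of order $\ln\Delta$. With $k$ balanced clusters, an optimal cut $\varepsilon$ becomes $\Theta(\varepsilon\ln(k/\varepsilon))$ in the worst case. Finally, on every graph, the balanced two-cluster minimizer is the uninformative uniform assignment exactly when the random walk has second eigenvalue at most $1/2$.

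## 1 Introduction

Differentiable graph partitioning replaces an eigenvector computation with gradient descent on soft cluster assignments. In the probabilistic cuts of Ghriss and Monteleoni (2025) and Ghriss (2025), each vertex draws its label independently, and the target is the expected cut. Ghriss (2025) bounds the volume normalization by a hypergeometric factor. For training, that paper makes a second relaxation, $1-q\le-\ln q$, which turns the expected cut into a cross-entropy along edges. The same step provides its link to self-supervised objectives.

The second relaxation comes with no error estimate. The argument offered for it is that cross-entropy approaches the cut as the softmax temperature falls. This holds only on uncut edges: with the logits held fixed, the cross-entropy of a cut edge diverges. A minimizer must stay soft near its boundary, and the cost of doing so depends on the shape of the graph there. Two cuts of the same size can therefore have very different losses.

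We find how good an approximation guarantee this training loss can have. We prove four results.

- **An exact ratio.** For two clusters and small optimal cut, the worst-case ratio is an interface energy on a tree divided by the same energy on a path. It does not depend on the hypergeometric factor or on the weight of the balance penalty (Theorem 1).
- **A logarithmic barrier.** This ratio is of order $\ln\Delta$ for cross-entropy, and at least of that order for every logit-convex variant. It is bounded in $\Delta$ exactly when a hard cut edge has finite loss (Theorem 2).
- **A tight bound for many clusters.** The loss inflates a cut $\varepsilon$ by a factor of order $\ln(k/\varepsilon)$. For large $k$, it can miss classes that contain almost all the edge weight (Theorem 3).
- **A collapse threshold.** With two balanced clusters, all information is lost if and only if the second eigenvalue is at most $1/2$ (Theorem 4).

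## 2 Preliminaries

Let $G=(V,E,W)$ be an undirected weighted graph with no loops and with positive degrees $d_i$. Put $\pi_i=d_i/\sum_jd_j$ and $T_{ij}=W_{ij}/d_i$. We write $\mathbb E_i$ for the average under $\pi$, and $\mathbb E_{ij}$ for the average over ordered edges under $\pi_iT_{ij}$. Entropy $H$ uses natural logarithms.

For a labeling $y:V\to[k]$, define
$$
\operatorname{cut}(y)=\Pr_{ij}[y_i\ne y_j],\qquad
\operatorname{NCut}(y)=\frac12\sum_{\ell=1}^k\frac{\Pr_{ij}[y_i=\ell,\ y_j\neq\ell]}{\Pr_i[y_i=\ell]} .
$$
The labeling is *balanced* if each label has $\pi$-mass $1/k$, in which case $\operatorname{NCut}=\frac k2\operatorname{cut}$. For $k=2$ we identify a labeling with a set $A$, so that
$$
\operatorname{NCut}(A)=\frac{\operatorname{cut}(A)}{4\pi(A)(1-\pi(A))}.
$$

### 2.1 Cross-Entropy Relaxation

An *assignment* is a row-stochastic matrix $P\in[0,1]^{V\times k}$, with cluster masses $\bar p_\ell=\mathbb E_iP_{i\ell}$. It is balanced if every $\bar p_\ell=1/k$. Independent labels drawn from its rows have expected cut
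$$
X(P)=\mathbb E_{ij}\big[1-\langle P_i,P_j\rangle\big].
$$

Given $\psi:[0,1]^2\to[0,\infty]$, let $L_\ell(P)=\mathbb E_{ij}\,\psi(P_{i\ell},P_{j\ell})$ and $L=\sum_\ell L_\ell$. We study
$$
J(P)=\sum_{\ell=1}^kS(\bar p_\ell)\,L_\ell(P)+\lambda\sum_{\ell=1}^k\bar p_\ell\ln(k\bar p_\ell), \tag{1}
$$
where $\lambda>0$ and $S$ is continuous and positive on $[0,1]$.

The choice $\psi(p,q)=p(1-q)$ gives $L=X$. *Cross-entropy* is the choice $\psi(p,q)=-p\ln q$, with $0\ln0=0$, and it satisfies $L\ge X$. With $S={}_2F_1(-m,1;2;\cdot)$, it makes (1) the population form of the training loss in Ghriss (2025, Appendix B), up to an additive constant.

For $k=2$, write $p_i=P_{i1}$ and $\bar p=\mathbb E_ip_i$. Then $L=\mathbb E_{ij}\,c(p_i,p_j)$, where
$$
c(p,q)=\tfrac12\big[\psi(p,q)+\psi(q,p)+\psi(1-p,1-q)+\psi(1-q,1-p)\big].
$$

**Definition 1 (Admissible loss).** A loss $\psi$ is *admissible* if it is lower semicontinuous, is finite on $(0,1)^2$, and satisfies the following conditions.

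- **(A1)** It bounds the cut: $c(p,q)\ge p(1-q)+q(1-p)$.
- **(A2)** It favours agreement: $c(p,q)+c(p',q')\le c(p,q')+c(p',q)$ whenever $p\le p'$ and $q\le q'$.
- **(A3)** Confident agreement is cheap: for some $\alpha>0$, $c(x,x^{1+\alpha})=O(x^\alpha)$ as $x\downarrow0$.

Cross-entropy is admissible, as are the other losses in Section 5. Lower semicontinuity ensures that minimizers exist.

## 3 Main Results

### 3.1 The exact approximation ratio

A soft assignment passes gradually from one cluster to the other. If the graph branches near the boundary, many edges must pay for this transition. The extreme cases are a tree and a path.

**Definition 2 (Interface energy).** A *profile* is a sequence $(x_n)_{n\in\mathbb Z}$ in $[0,1]$ that tends to $0$ at $-\infty$ and to $1$ at $+\infty$. For $\Delta\ge2$, set
$$
\sigma_\Delta=\inf_{\text{profiles}}\ \sum_{n\in\mathbb Z}(\Delta-1)^{|n|}\,c(x_n,x_{n+1}).
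$$

Every admissible loss has $1\le\sigma_2\le\sigma_\Delta<\infty$.

We round by a sweep. Let $\operatorname{sw}(p)$ be the least NCut of a level set $\{i:p_i\ge t\}$ whose mass lies in $[1/3,2/3]$.

**Theorem 1 (Tree over path).** *Let $k=2$, and fix an admissible loss, $S$, $\lambda$ and $\Delta\ge3$.*

*(a) Suppose an unweighted graph of maximum degree at most $\Delta$ has a balanced labeling with NCut $\varepsilon$. Then every minimizer $p$ of $J$ satisfies*
$$
\operatorname{sw}(p)\le\Big(\frac{\sigma_\Delta}{\sigma_2}+o(1)\Big)\varepsilon
$$
*as $\varepsilon\to0$, uniformly over such graphs.*

*(b) For every $0<\rho<\sigma_\Delta/\sigma_2$, there are connected graphs as in (a), with arbitrarily small $\varepsilon>0$, on which every minimizer has $\operatorname{sw}(p)\ge\rho\varepsilon$. Its argmax labeling has cut at least $\rho\varepsilon$, and $X(P)\ge\rho\varepsilon$. For even $\Delta$, the graphs can be taken $\Delta$-regular.*

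The example in (b) consists of four expanders in a $2\times2$ array. Single edges join the two rows, and a larger number of long paths join the two columns. Separating the rows cuts fewer edges, but each costs $\sigma_\Delta$. The loss prefers to cut the paths, at $\sigma_2$ each. The proof is in Appendix A.2.

Since $S$ is arbitrary, sharpening the hypergeometric factor cannot improve the ratio.

### 3.2 The cost of an unbounded loss

**Theorem 2 (Growth of the interface energy).** *As $\Delta\to\infty$, the following hold.*

*(a) For cross-entropy, $\sigma_\Delta=\ln\Delta+\ln\ln\Delta+O(1)$.*

*(b) For every admissible loss, $\sigma_\Delta$ increases to $c(0,1)\in[1,\infty]$.*

*(c) Let $\psi(p,q)=p\,g(q)$ be admissible, where $g$ is nonincreasing and is convex as a function of the logit $\ln\frac q{1-q}$. Then $\sigma_\Delta=\Omega(\ln\Delta)$, with a constant depending on $g$.*

Logarithmic losses are attractive because their gradient does not vanish on a confident disagreement. By (b), a ratio bounded independently of the degree requires the loss of such a disagreement to stay finite. The proof is in Appendix A.3.

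### 3.3 Many clusters and weighted graphs

In this subsection and the next, the loss is cross-entropy and we minimize over balanced assignments. On these, $J=S(1/k)L$. For a weighted graph put $\Delta=\max\{1/T_{ij}:T_{ij}>0\}$, which is the maximum degree in the unweighted case. Let $\hat y$ be an argmax labeling of $P$.

**Theorem 3 (Tight bound for $k$ clusters).** *There are absolute constants $C,\kappa>0$ such that the following hold for all $k\ge2$.*

*(a) If a graph has a balanced labeling with cut $\varepsilon>0$, then every balanced minimizer $P$ of $L$ satisfies*
$$
\tfrac12\operatorname{cut}(\hat y)\le X(P)\le L(P)\le C\varepsilon\ln\min\{2\Delta,\ k/\varepsilon\}.
$$

*(b) Let $0<\varepsilon\le\frac12$ and $\varepsilon\ln(k/\varepsilon)\le1$. There is a connected weighted graph with a balanced labeling $y$ of cut $\varepsilon$ on which every balanced minimizer satisfies*
$$
\operatorname{cut}(\hat y)\ge\kappa\,\varepsilon\ln(k/\varepsilon),\qquad I(Y;y_i)\le\tfrac1{10}\ln k .
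$$
*Here $i\sim\pi$, the label $Y$ is drawn from $P_i$, and $I$ is mutual information.*

The factor $\ln k$ is therefore absent on bounded-degree graphs and unavoidable in general. The proof is in Appendix A.4.

### 3.4 The collapse threshold

Balance prevents all vertices from joining one cluster. It still permits the uniform assignment $p\equiv\frac12$, which has loss $\ln2$.

**Theorem 4 (Collapse).** *Let $k=2$, and let $\mu$ be the second largest eigenvalue of $T$. If $\mu\le\frac12$, the uniform assignment is the unique balanced minimizer of $L$. If $\mu>\frac12$, it is not even a local minimizer among balanced assignments.*

The local threshold follows from a Taylor expansion. The theorem says that it is also the global threshold on every graph, whatever its size or degrees. The proof is in Appendix A.5.

## 4 Related Work

**Relaxations of the cut.** The bilinear relaxation of pairwise labeling problems is tight (Ravikumar and Lafferty, 2006). Zhang and Boykov (2025) compare it experimentally with other relaxations, including logarithmic ones designed to avoid vanishing gradients. Ghriss (2025) proves the one-sided bound $X\le L$. We know of no earlier worst-case ratio for the minimizers of these logarithmic losses.

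In supervised classification, logistic loss is consistent over unrestricted predictors (Bartlett et al., 2006), and negative results such as that of Long and Servedio (2010) restrict the predictor. Our lower bounds hold for unrestricted assignments.

**Interface energies.** Pricing a boundary by an optimal one-dimensional profile, and rounding through the associated distance function, are ideas from phase transitions (Modica, 1987; Alberti and Bellettini, 1998). Van Gennip and Bertozzi (2012) study Ginzburg–Landau limits on graphs. Theorem 1 identifies the extremal geometries among all graphs of a given degree. Examples with two competing cuts have a precedent in the spectral lower bounds of Guattery and Miller (1998).

**Entropy inequalities.** Cross-entropy along edges is an entropy plus the Dirichlet form of the modified log-Sobolev inequality (Bobkov and Tetali, 2006). A factor $\ln\Delta$ also separates that inequality from the ordinary log-Sobolev inequality (Salez et al., 2023; Salez and Youssef, 2025). The smoothing in Theorem 3(a) is similar in spirit to the regularization of Salez et al. It uses PageRank vectors (Andersen et al., 2006), which preserve balance.

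Sansone (2023) argues that cross-entropy between augmented views, together with a balance term, excludes collapsed optima. Theorem 4 gives the exact condition on the graph for two balanced clusters.

## 5 Examples

**Four edge losses.** Theorem 1 gives the following ratios, verified in Appendix A.3.

| Loss | Definition | Ratio $\sigma_\Delta/\sigma_2$ |
|---|---|---|
| Expected cut | $\psi=p(1-q)$ | $1$ |
| Generalized cross-entropy (Zhang and Sabuncu, 2018) | $\psi=p(1-q^\gamma)/\gamma$, $0<\gamma\le1$ | at most $1/\gamma$ |
| Collision loss (Van Gansbeke et al., 2020) | $c=2\psi=-\ln\big(pq+(1-p)(1-q)\big)$ | $(\ln\Delta+O(1))/\sigma_2$ |
| Cross-entropy | $\psi=-p\ln q$ | $(\ln\Delta+\ln\ln\Delta+O(1))/\sigma_2$ |

**Graph quality.** Ghriss (2025) scores a labeled graph by a quality $Q$. If the classes have equal size and each vertex sends a fraction $\varepsilon$ of its weight to other classes, then $Q=1-\frac k{k-1}\varepsilon$. That paper observes success for $Q>0.8$ and failure for $Q<0.4$, and attributes the failures to the graph. In the worst case, the loss can cause failure at either end.

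For low quality, take two equal classes of at least two vertices. Let each vertex spread weight $(1+Q)/2$ evenly over the rest of its class and $(1-Q)/2$ evenly over the other class. For $Q>0$, the eigenvalues of $T$ are $1$, $Q$ and negative numbers, and the second eigenvector gives the classes exactly. Balanced minimization of $X=\frac12(1-\mathbb E_{ij}u_iu_j)$, where $u=2p-1$, also recovers them exactly. Yet for $Q\le\frac12$, Theorem 4 shows that cross-entropy returns the uniform assignment.

For high quality, take $k\ge3$ and $\varepsilon=1/(2\ln k)$ in Theorem 3(b). Then $Q\to1$ as $k\to\infty$. Every balanced cross-entropy minimizer still cuts a constant fraction of the weight and retains at most a tenth of the class information.

## 6 Conclusion

Training a probabilistic cut through cross-entropy changes which partition is optimal. For two clusters and small cuts, the exact price is $\sigma_\Delta/\sigma_2$. For $k$ balanced clusters on weighted graphs, it is $\Theta(\ln(k/\varepsilon))$. Removing these factors requires changing the edge loss.

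**Future directions.** The exact constant for $k\ge3$ is open. So is the exact constant for argmax rounding when $k=2$, for which Theorem 1(b) gives a lower bound.

**Limitations.** Our results concern global minimizers of a population loss. They do not analyse minibatches, gradient mixing or degree-dependent scaling factors, and we do not claim that they explain any particular experiment. The cross-entropy lower bounds apply to a linear softmax model on one-hot features. The upper bounds need a model rich enough to represent the assignments in the proofs.

## References

- G. Alberti and G. Bellettini (1998). A non-local anisotropic model for phase transitions: asymptotic behaviour of rescaled energies. *European J. Appl. Math.* 9.
- R. Andersen, F. Chung and K. Lang (2006). Local graph partitioning using PageRank vectors. *FOCS*.
- P. Bartlett, M. Jordan and J. McAuliffe (2006). Convexity, classification, and risk bounds. *JASA* 101.
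- S. Bobkov and P. Tetali (2006). Modified logarithmic Sobolev inequalities in discrete settings. *J. Theoret. Probab.* 19.
- B. Bollobás (1980). A probabilistic proof of an asymptotic formula for the number of labelled regular graphs. *European J. Combin.* 1.
- B. Bollobás (1988). The isoperimetric number of random regular graphs. *European J. Combin.* 9.
- A. Ghriss (2025). Beyond spectral clustering: probabilistic cuts for differentiable graph partitioning. arXiv:2511.02272.
- A. Ghriss and C. Monteleoni (2025). Deep clustering via probabilistic ratio-cut optimization. *AISTATS*.
- S. Guattery and G. Miller (1998). On the quality of spectral separators. *SIAM J. Matrix Anal. Appl.* 19.
- P. Long and R. Servedio (2010). Random classification noise defeats all convex potential boosters. *Machine Learning* 78.
- L. Modica (1987). The gradient theory of phase transitions and the minimal interface criterion. *Arch. Rational Mech. Anal.* 98.
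- P. Ravikumar and J. Lafferty (2006). Quadratic programming relaxations for metric labeling and Markov random field MAP estimation. *ICML*.
- J. Salez, K. Tikhomirov and P. Youssef (2023). Upgrading MLSI to LSI for reversible Markov chains. *J. Funct. Anal.* 285.
- J. Salez and P. Youssef (2025). Intrinsic regularity in the discrete log-Sobolev inequality. arXiv:2503.02793.
- E. Sansone (2023). The triad of failure modes and a possible way out. arXiv:2309.15420.
- W. Van Gansbeke et al. (2020). SCAN: learning to classify images without labels. *ECCV*.
- Y. van Gennip and A. Bertozzi (2012). Γ-convergence of graph Ginzburg–Landau functionals. *Adv. Differential Equations* 17.
- Z. Zhang and Y. Boykov (2025). Soft self-labeling and Potts relaxations for weakly-supervised segmentation. arXiv:2507.01721.
- Z. Zhang and M. Sabuncu (2018). Generalized cross entropy loss for training deep neural networks with noisy labels. *NeurIPS*.

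# Appendices

## A Proofs

We use two published facts about a uniformly random $\Delta$-regular graph on $n$ vertices, with $\Delta\ge3$ fixed, $n\Delta$ even and $n\to\infty$.

- For some $h>0$, with probability tending to one, it has *expansion* $h$: every set $U$ of at most $n/2$ vertices has at least $h|U|$ boundary edges (Bollobás, 1988).
- For each fixed $g$, its girth is at least $g$ with probability bounded away from zero (Bollobás, 1980).

### A.1 Softening and Rounding

Let $k=2$, fix an admissible loss, and put $b=\Delta-1$. Condition (A1) gives
$$
c(p,q)\ge|p-q|,\qquad c(p,q)\ge p(1-p)+q(1-q),\qquad c(p,q)\ge\tfrac12\ \text{ if }p\le\tfrac12\le q. \tag{2}
$$
The first inequality shows that $\sigma_2\ge1$.

If $\{p>1-\eta\}\subseteq A\subseteq\{p\ge\eta\}$, then $|\mathbf 1_A(i)-p_i|\le p_i(1-p_i)/\eta$ for every $i$. Hence
$$
|\pi(A)-\bar p|\le L(p)/\eta. \tag{3}
$$

Lower semicontinuity and (A3) give $c(0,0)=0$. Call $a_n=x^{(1+\alpha)^n}$, $n\ge0$, the *tail from $x$*. By (A3) and dominated convergence, for each fixed $b\ge1$,
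$$
v_b(x):=\sum_{n\ge1}b^nc(a_{n-1},a_n)\longrightarrow0\qquad(x\to0). \tag{4}
$$
Since $c(p,q)=c(1-p,1-q)$, the same holds for reflected tails tending to $1$. Joining a tail to a reflected tail shows that $\sigma_\Delta<\infty$.

**Lemma 1 (Softening).** *In an unweighted graph of maximum degree at most $\Delta$, let $U$ be a set with $e_0$ boundary edges, and let $a_0,a_1,\ldots\in[0,1]$. Give value $a_n$ to the vertices of $U$ whose distance within $U$ to the nearest endpoint of a boundary edge is $n$. Give value $0$ to unreachable vertices. Then the edges inside $U$ have total cost at most $e_0\sum_{n\ge1}b^nc(a_{n-1},a_n)$, and the values sum to at most $e_0\sum_{n\ge0}b^na_n$.*

*Proof.* Let level $n$ have $N_n$ vertices and $h_n$ internal edges, and let $e_{n+1}$ edges join it to level $n+1$. Each vertex at level $n$ meets one of the $e_n$ incoming edges, so $N_n\le e_n$. Counting degrees gives $e_n+2h_n+e_{n+1}\le\Delta N_n$. By induction,
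$$
2h_n+e_{n+1}\le be_n\le b^{n+1}e_0 .
$$
Condition (A2) gives $c(a_n,a_n)\le2c(a_n,a_{n+1})$. So the $h_n+e_{n+1}$ edges just counted cost at most $b^{n+1}e_0\,c(a_n,a_{n+1})$. Summing over $n$ proves the first claim, and $N_n\le b^ne_0$ proves the second. ∎

**Lemma 2 (Rounding).** *For each $\zeta\in(0,1)$ there is $\eta>0$ such that every assignment $p$ on every graph has a level set $A$ with*
$$
\operatorname{cut}(A)\le\frac{L(p)}{\sigma_2-\zeta},\qquad|\pi(A)-\bar p|\le\frac{L(p)}\eta .
$$

*Proof.* By (4), choose $\eta<\frac12$ such that $v_1\le\zeta/2$ on $[0,\eta]$. Let $D(x)$ be the infimum of $\sum_{n=1}^Nc(x_{n-1},x_n)$ over finite chains with $x_0\le\eta$ and $x_N\ge x$, allowing $N=0$. Then $D$ is nondecreasing and vanishes on $[0,\eta]$. The number $\sigma'=D(1-\eta)$ is finite. Extending chains by two tails gives $\sigma'\ge\sigma_2-\zeta$.

We claim that $D(y)\le D(x)+c(x,y)$ for $x<y$. If $x\le\eta$, use the chain $(x,y)$. Otherwise, assume the right side is finite and take a chain of finite cost for $D(x)$. Stop it at its first point $v\ge x$, and let $u<x$ be the preceding point. If $v\ge y$, this chain already serves for $D(y)$. If $v<y$, then (A2) gives
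$$
c(u,x)+c(v,y)\le c(u,v)+c(x,y).
$$
So $c(v,y)\le c(x,y)$ or $c(u,x)\le c(u,v)$. In the first case append $y$ to the chain. In the second, replace $v$ by $x$ and then append $y$. Either change adds at most $c(x,y)$, which proves the claim.

For $0<\theta<\sigma'$, the set $A_\theta=\{i:D(p_i)>\theta\}$ is a level set of $p$ to which (3) applies. With $\tilde D=\min(D,\sigma')$, the claim gives
$$
\int_0^{\sigma'}\operatorname{cut}(A_\theta)\,d\theta=\mathbb E_{ij}\big|\tilde D(p_i)-\tilde D(p_j)\big|\le L(p).
$$
Some $\theta$ therefore has $\operatorname{cut}(A_\theta)\le L(p)/\sigma'$. ∎

**Lemma 3 (Comparison).** *Fix $K$ and let $\varepsilon\to0$. If some assignment has $L\le K\varepsilon$ and $\bar p=\frac12+O(\varepsilon)$, then every minimizer of $J$ has $L\le(K+o(1))\varepsilon$ and $\bar p=\frac12+o(1)$.*

*Proof.* The given assignment has penalty $O(\varepsilon^2)$, so $\min J\le S(\frac12)(K+o(1))\varepsilon$. Both terms of (1) are nonnegative. The penalty of a minimizer is thus $O(\varepsilon)$, which forces $\bar p\to\frac12$. Both of its factors $S(\bar p_\ell)$ then tend to $S(\frac12)>0$, and the bound on $L$ follows. ∎

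### A.2 Exact Ratio: Proof of Theorem 1

**Upper bound.** Fix $\zeta\in(0,1)$ and a profile $x$ of energy at most $\sigma_\Delta+\zeta$. By (2), the series $\sum_{n\ge0}b^n(x_{-n}+1-x_{n+1})$ converges.

Apply Lemma 1 to one side of the balanced labeling with $a_n=x_{-n}$. On the other side, apply it to $1-p$ with $a_n=1-x_{n+1}$. Each cut edge costs $c(x_0,x_1)$. The resulting assignment has
$$
L\le(\sigma_\Delta+\zeta)\varepsilon,\qquad\bar p=\tfrac12+O(\varepsilon).
$$
By Lemmas 3 and 2, every minimizer has a level set of mass $\frac12+o(1)$ and cut at most $(\sigma_\Delta+\zeta+o(1))\varepsilon/(\sigma_2-\zeta)$. All error terms are uniform over graphs. Letting $\zeta\to0$ proves (a).

**The graphs.** Choose positive even integers $r,s$ and $\zeta>0$ with
$$
\frac sr>\rho,\qquad K:=\frac sr(\sigma_2+2\zeta)<\sigma_\Delta .
$$
Take a profile $x$ with $\sum_nc(x_n,x_{n+1})\le\sigma_2+\zeta$. By (4), fix $N\ge1$ so large that $x_{-N}<\frac12<x_{N+1}$ and $v_b(x_{-N})+v_b(1-x_{N+1})\le\zeta$.

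Take a sequence of $\Delta$-regular graphs with expansion $h$ and girth tending to infinity. All limits below refer to this sequence. From each graph delete $(r+s)/2$ edges whose mutual distances tend to infinity. Call the result a *block*, and call the $r+s$ endpoints of the deleted edges *ports*.

For a radius $R\to\infty$, the $R$-balls about the ports are disjoint complete $b$-ary trees. The block is eventually connected. Otherwise its smallest component would have bounded size by expansion, yet would contain a port and its ball.

Arrange four copies of the block in a $2\times2$ array.

- In each column, join the first $r$ ports of one block to their copies in the other by single edges, called *bridges*.
- In each row, join the remaining $s$ ports to their copies by paths of $2N+1$ edges.

The graph is connected and has maximum degree $\Delta$. Separating the rows is balanced and has NCut $\varepsilon=2r/|E|\to0$.

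Expansion gives the following property.

> $(*)$ A set with $O(1)$ boundary edges differs from a union of blocks in $O(1)$ vertices.

**Separating the columns is cheap.** Put the values $x_{-N},\dots,x_{N+1}$ along every path, from left to right. The left column, including its bridges, has $2s$ boundary edges. Fill it using Lemma 1 and the tail from $x_{-N}$. Fill the right column with the reflected tail from $x_{N+1}$.

The total cost is at most $2s(\sigma_2+2\zeta)$, so $L\le K\varepsilon$. The assignment is within $O(1)$ in $\ell_1$ of the balanced labeling that cuts each path in the middle. Lemma 3 now shows that every minimizer $p$ satisfies
$$
\sum_{\{i,j\}\in E}c(p_i,p_j)\le2rK+o(1),\qquad\bar p\to\tfrac12. \tag{5}
$$

**Every minimizer separates the columns.** Let $A=\{p\ge\frac12\}$. By (2), (3) and (5), it has $O(1)$ boundary edges and mass tending to $\frac12$. By $(*)$, it agrees with a union of two blocks up to $O(1)$ vertices.

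Suppose that, along a subsequence, these two blocks do not form a column. Then every bridge joins a block lying almost entirely outside $A$ to one lying almost entirely inside it. Identify each bridge and its two balls with a neighbourhood of an edge in the infinite $\Delta$-regular tree. Pass to a further subsequence on which the values converge pointwise on all $2r$ trees. By lower semicontinuity, Fatou's lemma and (5), the limits have total cost at most $2rK$.

In each limit, all but finitely many values are at most $\frac12$ on one half of the tree, and all but finitely many are at least $\frac12$ on the other. Finite cost and (2) force $p(1-p)\to0$ along every ray. Hence every two-sided infinite path through the bridge carries a profile.

Choose such a path by picking uniformly random children on both sides. It uses a given edge at depth $n$ with probability $b^{-n}$. The cost of the tree therefore equals the expected energy of this profile, which is at least $\sigma_\Delta$. This gives $2r\sigma_\Delta\le2rK$, a contradiction. So $A$ eventually agrees with a column up to $O(1)$ vertices.

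**The roundings cut all the paths.** Let $A'$ contain $A$ or be contained in it, with $\pi(A')\in[\frac13,\frac23]$. Suppose it has fewer than $2s$ boundary edges. By $(*)$, it agrees with the same column up to $O(1)$ vertices.

Each of the $2s$ paths, together with the balls at its ends, then meets both $A'$ and its complement. These subgraphs are connected and edge-disjoint. So $A'$ has at least $2s$ boundary edges, a contradiction. Therefore
$$
\operatorname{NCut}(A')\ge\operatorname{cut}(A')\ge\frac sr\,\varepsilon .
$$
This covers the sweep and every argmax labeling. By (3), it eventually covers all thresholds in $[\eta,1-\eta]$, for any fixed $\eta>0$. For small enough $\eta$,
$$
X(P)\ge\mathbb E_{ij}|p_i-p_j|=\int_0^1\operatorname{cut}(\{p\ge t\})\,dt\ge(1-2\eta)\frac sr\,\varepsilon\ge\rho\varepsilon .
$$

**Regular examples.** For even $\Delta$, scale $r$ and $s$ so that $(\Delta/2)^2$ divides $s$. Group the paths of each row into bundles whose members are indexed by $[\Delta/2]^2$. Within a bundle, at each odd interior position identify the vertices with the same first index. At each even interior position, identify those with the same second index.

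The resulting graph is simple and $\Delta$-regular. The proof is unchanged, because the paths remain edge-disjoint and the values placed on them depend only on position. ∎

### A.3 Interface Energies: Proof of Theorem 2

**Admissibility.** Let $\psi=p\,g(q)$, with $g$ nonincreasing and $g(q)\ge1-q$. Then (A1) is immediate. For bounded $g$, (A2) follows from $(p-p')(g(q)-g(q'))\le0$. For $g=-\ln$, both (A2) and lower semicontinuity follow by taking the increasing limit of $\min(g,M)$.

The collision loss is $c=-\ln\frac{1+uv}2$, where $u=2p-1$ and $v=2q-1$. It satisfies (A1) because $-\ln t\ge1-t$. It satisfies (A2) because $\partial_u\partial_vc=-(1+uv)^{-2}<0$.

All four losses of Section 5 have $c(x,x^{3/2})=O(x\ln\frac1x)$, so (A3) holds with $\alpha=\frac12$.

**A cheap profile is nearly hard at the central edge.** Consider a profile of energy $\mathcal E<b/2$, and put $x=x_0$ and $y=1-x_1$. By (2), only the central edge can touch or cross the level $\frac12$. Thus $x,y<\frac12$. Now (A1) gives $c(x_{-1},x_0)\ge x$ and $c(x_1,x_2)\ge y$. Hence
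$$
\mathcal E\ge c(x,1-y)+b(x+y). \tag{6}
$$

**Part (b).** The sequence $\sigma_\Delta$ is nondecreasing, and the step profile gives $\sigma_\Delta\le c(0,1)$. If it is bounded, then (6) forces $x,y\to0$ for nearly optimal profiles. Lower semicontinuity then gives $c(0,1)\le\lim\sigma_\Delta$.

**Part (c).** By (A1) and (A3), $g$ is not constant on $(0,1)$. A nonconstant, nonincreasing convex function on $\mathbb R$ grows at least linearly at $-\infty$. So for some $\beta>0$ we have $g(x)\ge\beta\ln\frac1x$ for all small $x$.

For large $b$, either $\mathcal E\ge\sqrt b$, or (6) applies and gives $x\le b^{-1/2}$. In the second case,
$$
\mathcal E\ge c(x,1-y)\ge\tfrac12(1-y)g(x)\ge\tfrac\beta8\ln b .
$$

**Part (a), upper bound.** Take $t=1/(\Delta\ln\Delta)$ and $x_{-n}=1-x_{n+1}=t^{2^n}$ for $n\ge0$. The central edge costs at most $\ln\frac1t=\ln\Delta+\ln\ln\Delta$. Since $c(z,z^2)=O(z\ln\frac1z)$ and $2^{n-1}\ge n$, the remaining energy is at most a constant times
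$$
\sum_{n\ge1}b^n\,2^{n-1}t^{2^{n-1}}\ln\tfrac1t\le\ln\tfrac1t\sum_{n\ge1}(2bt)^n=O(1).
$$

**Part (a), lower bound.** We may assume that $\Delta$ is large and $\mathcal E\le2\ln\Delta$. By (6), $x,y\le\tau:=2\ln\Delta/b\le\Delta^{-1/2}$. By (A2),
$$
c(x_{-1},x)\ge\tfrac12c(x,x)\ge\tfrac12x\ln\tfrac1x\ge\tfrac14x\ln\Delta,
$$
and likewise on the other side. Also $c(x,1-y)\ge\frac{1-\tau}2\big(\ln\frac1x+\ln\frac1y\big)$. Put $M=\frac12b\ln\Delta$. Since $\ln\frac1z+Mz\ge1+\ln M$,
$$
\frac{\mathcal E}{1-\tau}\ge\frac12\Big(\ln\frac1x+Mx\Big)+\frac12\Big(\ln\frac1y+My\Big)\ge1+\ln M .
$$
As $\tau\ln\Delta\to0$, this proves (a). ∎

**The other rows of the table.** The first two follow from $1\le\sigma_2\le\sigma_\Delta\le c(0,1)$. For the collision loss, (6) gives $\mathcal E\ge-\ln(x+y)+b(x+y)\ge1+\ln b$. The profile used in (a), with $t=1/\Delta$, has energy $\ln\Delta+O(1)$, because here $c(z,z^2)=O(z)$.

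### A.4 Many Clusters: Proof of Theorem 3

**Argmax rounding.** If $\hat y_i\ne\hat y_j$, then $\langle P_i,P_j\rangle\le\frac12$. This is clear if either row has maximum at most $\frac12$. Otherwise, for $\ell=\hat y_i$ we have $P_{i\ell}>\frac12>P_{j\ell}$, and
$$
\langle P_i,P_j\rangle\le P_{i\ell}P_{j\ell}+(1-P_{i\ell})(1-P_{j\ell})\le\tfrac12 .
$$
Thus $\operatorname{cut}(\hat y)\le2X\le2L$.

**Upper bound.** It remains to construct balanced assignments of small loss. Let $Z$ be the one-hot matrix of the given labeling $y$.

For $\varepsilon\le\frac12$, set $P_{i\ell}=(1-\varepsilon)Z_{i\ell}+\varepsilon/k$. On a random edge, a label drawn from $P_i$ differs from $y_j$ with probability at most $2\varepsilon$. Hence
$$
L\le2\varepsilon\ln(k/\varepsilon)-\ln(1-\varepsilon)\le2\varepsilon\ln(k/\varepsilon)+2\varepsilon .
$$
For $\varepsilon>\frac12$, the uniform assignment has $L=\ln k\le2\varepsilon\ln(k/\varepsilon)$.

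For the bound in terms of $\Delta$, take $P=\sum_{t\ge0}2^{-t-1}T^tZ$. It is balanced because $\pi$ is stationary. By reversibility,
$$
L=\sum_{t\ge1}2^{-t}\,\mathbb E_j\sum_\ell(T^tZ)_{j\ell}\ln\frac1{P_{j\ell}} .
$$
A union bound along the stationary walk gives $\mathbb E_j\sum_{\ell\ne y_j}(T^tZ)_{j\ell}\le t\varepsilon$.

Since $P_{j,y_j}\ge\frac12$, the terms with $\ell=y_j$ contribute at most $2\,\mathbb E_j(1-P_{j,y_j})\le2\varepsilon$. For the other terms, a positive entry $(T^tZ)_{j\ell}$ is at least $\Delta^{-t}$, and then $P_{j\ell}\ge\frac12(2\Delta)^{-t}$. Therefore
$$
L\le2\varepsilon+\sum_{t\ge1}2^{-t}\,t\varepsilon\big(t\ln(2\Delta)+\ln2\big)=\varepsilon\big(6\ln(2\Delta)+2\ln2+2\big). \tag{7}
$$
This proves (a).

**The graph for the lower bound.** Put $\Lambda=\ln(k/\varepsilon)$ and $\gamma=10^{-3}$. Let $N$ be the least odd integer with $N\ge16/(\gamma\varepsilon\Lambda)$. Since $\varepsilon\Lambda\le1$, we have $N\le17/(\gamma\varepsilon\Lambda)$.

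For every $k\ge2$ there is a loopless $4$-regular multigraph $F$ on $k$ vertices with expansion $h$, where $h>0$ is absolute. Use random regular graphs for large $k$, and doubled cycles for the finitely many other values. Replace each edge of $F$ by a path of $N$ edges, and call the result $\Gamma$. We need two properties of $\Gamma$.

First, labeling each vertex by the nearest vertex of $F$ is balanced and has cut $1/N$. By (7), $\Gamma$ has a balanced assignment $R$ with loss at most $16/N$.

Second, for every labeling $f$ of $\Gamma$ and independent stationary vertices $v,v'$,
$$
\Pr[f(v)\ne f(v')]\le(2+4/h)\,N\operatorname{cut}_\Gamma(f). \tag{8}
$$
Indeed, $f$ is nonconstant on a fraction $\theta\le N\operatorname{cut}_\Gamma(f)$ of the paths. Sample $v$ by choosing a uniform path, a uniform edge of it, and a uniform endpoint of that edge. Let $u$ be a uniform end of the same path. Then $u$ is uniform on $F$, and $\Pr[f(v)\ne f(u)]\le\theta$. Summing the expansion bound over the label classes in $F$ gives
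$$
\Pr[f(u)\ne f(u')]\le\frac4h\operatorname{cut}_F(f)\le\frac{4\theta}h
$$
for an independent copy $u'$. The triangle inequality proves (8).

The graph has vertex set $[k]\times V(\Gamma)$ and two kinds of edges.

- For each edge $vv'$ of $\Gamma$, join $(a,v)$ to $(a,v')$ with weight $1-\varepsilon$.
- For $a\ne a'$, join $(a,v)$ to $(a',v)$ with weight $\varepsilon\deg_\Gamma(v)/(k-1)$.

Under $\pi$, the coordinates are independent and $a$ is uniform. From every vertex the walk changes $a$ with probability $\varepsilon$. So $y(a,v)=a$ is balanced and has cut $\varepsilon$.

Entropy is at most cross-entropy, by Gibbs' inequality. The assignment $(a,v)\mapsto R_v$ therefore has loss at most $16/N$. Every balanced minimizer $P$ thus satisfies
$$
\mathbb E_i\big[1-\max_\ell P_{i\ell}\big]\le\mathbb E_iH(P_i)\le L(P)\le\gamma\varepsilon\Lambda. \tag{9}
$$

**The minimizer nearly ignores the class.** Draw $(a,v)\sim\pi$, a label $Y\sim P_{(a,v)}$, and an independent uniform $a'\in[k]$. Then
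$$
\mathbb E\ln\frac1{P_{(a',v),Y}}\le\gamma\Lambda. \tag{10}
$$
Conditioned on $a'\ne a$, this follows from (9), because edges of the second kind have total probability $\varepsilon$. Conditioned on $a'=a$, the expectation is an entropy and is no larger.

We claim that $H(Y\mid v)\le\frac1{10}\ln k$. Note that $H(Y\mid v)=H(Y\mid v,a')$. If $k\ge1/\varepsilon$, Gibbs' inequality and (10) bound this by $\gamma\Lambda\le2\gamma\ln k$.

If $k<1/\varepsilon$, then $\Lambda\le2\ln(1/\varepsilon)$ and $\gamma\varepsilon\Lambda\le2\gamma\sqrt\varepsilon$. By (9) and Markov's inequality, the row $P_{(a',v)}$ has maximum at least $1-\sqrt\varepsilon$ except with probability $2\gamma$. For such a row, $Y\ne\hat y(a',v)$ makes the logarithm in (10) at least $\frac12\ln(1/\varepsilon)\ge\Lambda/4$. Hence $\Pr[Y\ne\hat y(a',v)]\le6\gamma$. With $H_2$ the binary entropy, Fano's inequality gives
$$
H(Y\mid v)\le H_2(0.006)+0.006\ln k\le\tfrac1{10}\ln k .
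$$
This proves the claim. Since $a$ and $v$ are independent,
$$
I(Y;a)\le I(Y;a\mid v)\le H(Y\mid v)\le\tfrac1{10}\ln k .
$$

**The minimizer has a large cut.** Balance gives $H(Y)=\ln k$, so $H(Y\mid a)\ge0.9\ln k$. Let $v'$ be an independent copy of $v$. Since $H_2(0.1)+0.1\ln k<0.9\ln k$, Fano's inequality gives $\Pr[Y\ne\hat y(a,v')]\ge0.1$. By (9), $\Pr[Y\ne\hat y(a,v)]\le\gamma$. Thus
$$
\Pr[\hat y(a,v)\ne\hat y(a,v')]\ge0.09 .
$$
Apply (8) to $\hat y(a,\cdot)$ and average over $a$:
$$
\operatorname{cut}(\hat y)\ge\frac{0.09\,(1-\varepsilon)}{(2+4/h)N}\ge\kappa\,\varepsilon\Lambda
$$
for an absolute constant $\kappa>0$. ∎

### A.5 Collapse: Proof of Theorem 4

Put $u=2p-1$, so that balance means $\mathbb E_iu_i=0$. Let
$$
\Phi(u)=\ln2-H_2\Big(\frac{1+u}2\Big)=\sum_{n\ge0}\frac{u^{2n+2}}{(2n+1)(2n+2)} .
$$
Splitting cross-entropy into entropy and relative entropy, and symmetrizing, gives
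$$
L-\ln2=\tfrac12\,\mathbb E_{ij}(u_i-u_j)(\operatorname{artanh}u_i-\operatorname{artanh}u_j)-\mathbb E_i\Phi(u_i). \tag{11}
$$

Suppose $\mu>\frac12$, and let $f$ be a mean-zero eigenvector for $\mu$. With $u=tf$, the right side of (11) is $(\frac12-\mu)t^2\,\mathbb Ef^2+O(t^4)$. This is negative for small $t\ne0$.

Suppose $\mu\le\frac12$. The graph is then connected, so finite loss and balance force $|u_i|<1$ for all $i$. For $v\le u$, the Cauchy–Schwarz inequality gives
$$
(u-v)\int_v^u\frac{dt}{1-t^2}\ge\Big(\int_v^u\frac{dt}{\sqrt{1-t^2}}\Big)^2=(\arcsin u-\arcsin v)^2 .
$$
Put $g=\arcsin u$. By the variational characterization of $\mu$, the first term of (11) is at least $(1-\mu)\operatorname{Var}g\ge\frac12\operatorname{Var}g$. Since $\operatorname{Var}(g-u)\ge0$ and $\mathbb Eu=0$,
$$
\operatorname{Var}g\ge\mathbb E[2ug-u^2].
$$

Induction gives $4^{-n}\binom{2n}n\ge\frac1{n+1}$. Comparing power series,
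$$
ug=\sum_{n\ge0}4^{-n}\binom{2n}n\frac{u^{2n+2}}{2n+1}\ge2\Phi(u),
\qquad ug-u^2\ge\frac{u^4}6 .
$$
Adding these yields $\operatorname{Var}g\ge2\,\mathbb E\Phi(u)+\frac16\mathbb Eu^4$. Substituting into (11),
$$
L\ge\ln2+\tfrac1{12}\,\mathbb E_iu_i^4 .
$$
The uniform assignment has $L=\ln2$, and every other balanced assignment has strictly larger loss. ∎
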